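\documentclass[11pt]{amsart}
\usepackage{amsmath, natbib}

\newtheorem{theorem}{Theorem}

\begin{document}

\title[The Erlang C formula decreases to its Halfin-Whitt limit]%
{A short proof that the Erlang C formula decreases to its Halfin-Whitt limit}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short calculus proof of D'Auria's theorem that, for fixed $\beta>0$, the continued
Erlang C formula $C(a+\beta\sqrt{a},a)$ is strictly decreasing in $a>0$. The same computation
yields its limit as $a\to\infty$.
\end{abstract}
\maketitle

In a stationary $M/M/n$ queue with offered load $a<n$ and traffic intensity $\rho=a/n$, a customer
is delayed with the probability given by the Erlang C formula
\begin{equation*}
C(n,a)=\Bigg(1+(1-\rho)\,\frac{n!}{a^n}\sum_{k=0}^{n-1}\frac{a^k}{k!}\Bigg)^{-1}.
\end{equation*}

A common way to size a large system, such as a call center, is to provide $a+\beta\sqrt{a}$ servers,
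where $\beta>0$ is fixed, see \citet{borst}. Letting $a$ grow under this \emph{square-root staffing}
rule leads to the Halfin-Whitt regime. Since $a+\beta\sqrt{a}$ need not be an integer, one works with
the continued formula of \citet{jagers},
\begin{equation}\label{eq:C}
\frac{1}{C(s,a)}=\int_0^\infty (1+t)^s e^{-at}\,\frac{at}{1+t}\,dt ,\qquad 0<a<s,
\end{equation}
which agrees with the previous one when $s$ is an integer. \citet{halfin} found that the delay
probability in this regime tends to
\begin{equation}\label{eq:Cstar}
C_*(\beta)=\left(1+\beta\,\frac{\Phi(\beta)}{\phi(\beta)}\right)^{-1},
\end{equation}
where $\phi$ is the standard normal density and $\Phi$ is its distribution function.

\citet{janssen} conjectured that the convergence is monotone and from above, and \citet{dauria}
proved it. His proof, the only one we know of, writes $1/C(a+\beta\sqrt{a},a)$ as a moment of an
auxiliary random variable $Y_a$. It then computes the density and the tail of $Y_a$, and shows that
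these variables are stochastically ordered by recasting the tail in terms of a further function and
expanding that function in a series. The value of the limit is quoted from \citet{halfin}.

The aim of this note is to read the theorem directly from \eqref{eq:C}. On a logarithmic scale, the
load affects the relevant exponent only through its second derivative, which is $-e^{u/\sqrt{a}}$.
The monotonicity and the limit both follow from this observation. No auxiliary random variables,
stochastic ordering or series are needed, and the Halfin-Whitt theorem is not used.

Two ingredients come from earlier work. Our variable $u$ is the logarithm of D'Auria's variable
$y=(1+t)^{\sqrt{a}}$, and the function $e^{\psi_a(u)-\beta u}$ below equals his tail
$\Pr\{Y_a>e^u\}$. The two proofs therefore rest on the same pointwise inequality, and the
simplification lies in how it is obtained and applied. Also, identity \eqref{eq:key} is an integral
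form of the classical relation between the Erlang B and C formulae, for which see
\citet[Eq.~(2.6)]{survey}.

\begin{theorem}
Let $\beta>0$. The function $a\mapsto C(a+\beta\sqrt{a},a)$ is strictly decreasing on $(0,\infty)$
and tends to $C_*(\beta)$ as $a\to\infty$. Consequently $C(a+\beta\sqrt{a},a)>C_*(\beta)$ for every
$a>0$.
\end{theorem}

\begin{proof}
The function $\psi_a(u)=(\beta+\sqrt{a})\,u-a\,(e^{u/\sqrt{a}}-1)$ satisfies
\[
\psi_a(0)=0,\qquad \psi_a'(0)=\beta,\qquad \psi_a''(u)=-e^{u/\sqrt{a}}.
\]
For each $u>0$ the last quantity increases strictly to $-1$ as $a$ increases to infinity.
Integrating twice, we see that $\psi_a(u)$ increases strictly to $\beta u-u^2/2$. In particular
$e^{\psi_a}$ is integrable on $(0,\infty)$ and vanishes at infinity.

Put $s=a+\beta\sqrt{a}$ and $1+t=e^{u/\sqrt{a}}$ in \eqref{eq:C}. Then
$(1+t)^se^{-at}=e^{\psi_a(u)}$ and $\frac{at}{1+t}\,dt=(\beta-\psi_a'(u))\,du$, so
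\begin{equation}\label{eq:key}
\frac{1}{C(a+\beta\sqrt{a},a)}
=\int_0^\infty(\beta-\psi_a')\,e^{\psi_a}\,du
=1+\beta\int_0^\infty e^{\psi_a}\,du .
\end{equation}
The right-hand side is strictly increasing in $a$, because its integrand is. By monotone convergence
its limit is
\[
1+\beta\int_0^\infty e^{\beta u-u^2/2}\,du
=1+\beta\,\frac{\Phi(\beta)}{\phi(\beta)}
=\frac{1}{C_*(\beta)}. \qedhere
\]
\end{proof}

We close with a remark on the other parametrization of the regime, $a=s-\beta\sqrt{s}$ with
$\beta>0$ and $s>\beta^2$, for which the plots in \citet{dauria} indicate a less regular behavior.
The substitution $1+t=e^{u/\sqrt{s}}$ again gives an identity of the form \eqref{eq:key}, now with
the exponent $u\sqrt{s}-a\,(e^{u/\sqrt{s}}-1)$. This exponent still has value $0$ and slope $\beta$
at the origin, but its second derivative is
\[
-\Big(1-\frac{\beta}{\sqrt{s}}\Big)\,e^{u/\sqrt{s}} .
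\]
For $u>0$ the two factors move in opposite directions as $s$ grows. The comparison used above
therefore does not carry over, and we make no monotonicity claim for $C(s,s-\beta\sqrt{s})$.

\end{document}
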